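# Characterizing Nexus of Similarity beyond Linear Equations: A Classification over Rational Data and its Computational Consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Entities are often similar because of their numbers, such as dates, prices or doses. The framework of Amendola, Manna and Ricioppo describes what some seed tuples have in common by a most specific conjunctive formula, called their characterization. It treats numbers as opaque names, and its authors ask how arithmetic or controlled disjunction could be added. We answer this question for built-in numerical predicates that include the linear equations. Numbers may range over any subring of the reals and the predicates may be arbitrary, provided that the order is among them or that all numbers are algebraic.

We prove that, if characterizations always exist, then on rational data the language either only repeats the numbers of a seed or generalizes through three ingredients: convexity, linear combinations over a fixed subring of the rationals, and agreement with some seed modulo each of finitely many fixed integers. Every combination of these occurs. If the subring has a polynomial-time membership test, which is automatic over the integers and the decimals, the five decision problems of the framework keep their complexity bounds. They are then also tractable for any number of seeds, once summaries and arity are bounded.

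## 1 Introduction

People readily notice what numbers have in common. A tenant who liked flats costing 900, 1000 and 1200 euros will expect to be shown one costing 1100. A sports fan who hears the years 2000, 2004 and 2012 will think of 2008 rather than 2006. Knowledge bases are full of such values, and a system that expands a set of entities should be able to use them.

Amendola, Manna and Ricioppo (2023) gave a logical account of the properties shared by tuples of entities, which they call *nexus of similarity*. Their central fact is that every set of seed tuples has a *characterization*: one formula that holds for all seeds and implies every other such formula. Its instances form the *essential expansion* of the seeds. Their language, however, can only tell whether two numbers are the same. The theoretical direction they leave open is to enrich it with arithmetic or with a controlled form of disjunction.

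An enrichment can fail in two ways. Characterizations may cease to exist, or they may become so precise that they merely list the numbers of the seeds.

**Example 1.** Consider the Olympic editions Sydney (2000), Athens (2004), Turin (2006), Beijing (2008), London (2012) and Rio (2016). Each is summarized by one fact such as $\mathsf{year}(\mathsf{Rio},2016)$. The seeds are Sydney, Athens and London. Without arithmetic, all they share is having a year. Now allow linear equations.

- Over the rationals with $\le$, the characterization says that the year lies in $[2000,2012]$. This admits Turin and Beijing.
- If $\ne$ is added as well, other years can be excluded one at a time, and no formula is most specific.
- Over the integers, the characterization says that the year is a multiple of 4. This admits Beijing and Rio.
- Over the integers with $\le$, one might hope to get Beijing alone. Instead, one can write $y=2000w_1+2004w_2+2012w_3$ with $w_i\ge 0$ and $w_1+w_2+w_3=1$. This lists the seeds and admits nothing else.
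- Beijing alone is obtained over the reals, with $\le$ and a predicate for $\mathbb Z[\sqrt2]$. ∎

Such examples suggest studying all languages at once. We allow any set of numerical predicates that includes the linear equations. The predicates may be nonlinear, disjunctive or undecidable. We assume that the order is among them or that all numbers are algebraic. Our main result, Theorem 2, lists exactly how the languages that retain characterizations can expand rational data. In particular, unless the language merely lists the numbers of the seeds, the only disjunction left in the expansion rule says that a candidate agrees with *some* seed modulo a fixed integer.

Section 2 introduces the languages. Section 3 determines when characterizations exist, and Section 4 gives the classification. Section 5 recalls the reasoning tasks, and Section 6 derives their complexity. Section 7 reviews related work, and Section 8 concludes. Full proofs are in the appendices.

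## 2 Knowledge Modelling

### 2.1 Selective Knowledge Bases

We recall the notions of Amendola et al. (2023). Fix a subring $\mathbb D$ of $\mathbb R$; all rings contain 1. A *constant* is a *name* or a *number* from $\mathbb D$. A *term* is a constant or a variable. We write $[m]$ for $\{1,\dots,m\}$.

A *dataset* is a finite nonempty set of variable-free atoms that contains $\top(c)$ for each of its constants $c$. A *selective knowledge base* (SKB) is a pair $\mathcal K=(D,\varsigma)$. Here $D$ is a dataset, and $\varsigma$ computes, for each tuple $\tau$ over $D$, a dataset $\varsigma(\tau)\subseteq D$ containing the constants of $\tau$, called its *summary*. An SKB is *rational* if all its numbers are rational.

A *unit* is a nonempty set $\mathbf U=\{\tau_1,\dots,\tau_m\}$ of $n$-ary tuples over $D$, with $n\ge1$, whose $n$ columns are pairwise distinct. Its members are the *seeds*.

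### 2.2 Explanation Languages

A formula of $\mathbb{NXL}$ has the form $x_1,\dots,x_n\leftarrow\alpha_1,\dots,\alpha_k$, where each free variable $x_j$ occurs in some atom. It must be *nearly connected*: each atom is joined to an atom with a free variable by a chain in which consecutive atoms share a term.

**Definition 1.** An *arithmetic* is a set $\Gamma$ of relations on $\mathbb D$ that includes every relation given by a linear equation with coefficients in $\mathbb D$. It is *standard* if it contains $\le$ or if all members of $\mathbb D$ are algebraic numbers.

For $\mathbb D\subseteq\mathbb Q$, having the linear equations amounts to having addition, and every arithmetic is standard.

A *built-in atom* applies a relation of $\Gamma$ to variables and numbers. A relation on $\mathbb D$ is *expressible* if it is defined by an existentially quantified conjunction of built-in atoms. A formula of $\mathbb{NXL}[\Gamma]$ consists of an $\mathbb{NXL}$ formula, called its *ordinary part*, and finitely many built-in atoms, which may use further variables. Thus arithmetic constrains values but creates no connections.

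### 2.3 Instances and Expansions

Let $S$ be a dataset and $\tau$ a tuple. A *match* of $\varphi$ at $(S,\tau)$ is a map from the terms of $\varphi$ to constants that fixes constants, sends the free variables to $\tau$, sends ordinary atoms into $S$, and turns built-in atoms into true statements about numbers.

A tuple $\tau$ is an *instance* of $\varphi$ if there is a match at $(\varsigma(\tau),\tau)$. A formula *interprets* $\mathbf U$ if all seeds are instances. We say that $\varphi$ *entails* $\psi$ if $\psi$ has a match at every pair $(S,\tau)$, rational or not, at which $\varphi$ has one.

**Definition 2.** A formula of $\mathbb{NXL}[\Gamma]$ *characterizes* $\mathbf U$ if it interprets $\mathbf U$ and entails every formula of $\mathbb{NXL}[\Gamma]$ that does. The arithmetic $\Gamma$ is *admissible* if every unit of every SKB has a characterization.

Without built-in atoms this is the original notion, up to redundant $\top$-atoms.

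The *essential expansion* $\mathit{ess}_\Gamma(\mathbf U,\mathcal K)$ collects the $n$-ary tuples over $D$ that are instances of every formula interpreting $\mathbf U$. There are finitely many tuples, and the language is closed under conjunction. Hence this is the least superset of $\mathbf U$ that is the set of instances of a formula.

## 3 Nexus Characterizations

Arithmetic acts on seeds by taking weighted sums. For $\lambda\in\mathbb R^m$ and vectors $u=(u_1,\dots,u_m)$, write $\lambda\cdot u=\sum_i\lambda_iu_i$. Let $e_1,\dots,e_m$ be the standard basis vectors.

**Definition 3.** A *weight system* $\Lambda$ consists of sets $\Lambda_m\subseteq\mathbb R^m$, for $m\ge1$, of vectors with sum 1, such that:

1. $e_1,\dots,e_m\in\Lambda_m$;
2. if $\lambda\in\Lambda_k$ and $\mu_1,\dots,\mu_k\in\Lambda_m$, then $\sum_j\lambda_j\mu_j\in\Lambda_m$.

The entries of its vectors are its *weights*. The *hull* of $u$ is $\mathit{hull}_\Lambda(u)=\{\lambda\cdot u:\lambda\in\Lambda_m\}$.

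Let $\Lambda_m(\Gamma)$ contain each $\lambda\in\mathbb D^m$ with sum 1 such that $\lambda\cdot u\in Y$ whenever $Y\in\Gamma$ and $u_1,\dots,u_m\in Y$.

**Proposition 1.** *$\Lambda(\Gamma)$ is a weight system, and $\Lambda_m(\Gamma)$ is the intersection of all expressible relations containing $e_1,\dots,e_m$.*

We write $\mathit{hull}_\Gamma$ for its hull.

Next we recall the canonical characterization $\mathit{can}(\mathbf U,\mathcal K)$ of Amendola et al. A *profile* is a sequence $d=(d_1,\dots,d_m)$ in which each $d_i$ is a constant of $\varsigma(\tau_i)$. We use two kinds of terms:

- a constant $c$ stands for the profile $(c,\dots,c)$, whenever this is a profile;
- a variable $y_d$ stands for $d$, whenever $d$ is a non-constant profile or a column of $\mathbf U$.

The variables of the columns are free. Write $t[i]$ for the $i$-th entry of the profile of a term $t$. Let $\Phi$ consist of all atoms $p(t_1,\dots,t_k)$ such that $p(t_1[i],\dots,t_k[i])\in\varsigma(\tau_i)$ for every $i$. Then $\mathit{can}(\mathbf U,\mathcal K)$ is the largest nearly connected part of $\Phi$. A term of it is *numeric* if its profile consists of numbers.

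**Theorem 1.** *An arithmetic $\Gamma$ is admissible if, and only if, every $\Lambda_m(\Gamma)$ is expressible. In that case $\mathbf U$ is characterized by the formula $\mathit{can}_\Gamma(\mathbf U,\mathcal K)$ that adds to $\mathit{can}(\mathbf U,\mathcal K)$ the conditions*
$$(w_1,\dots,w_m)\in\Lambda_m(\Gamma),\qquad t=\sum_i t[i]\,w_i\quad\text{for each numeric term }t.$$

*Proof sketch.* A characterization of the unit $\{e_1,\dots,e_m\}$ must express $\Lambda_m(\Gamma)$. Conversely, a formula interpreting $\mathbf U$ has one match for each seed. Weighted sums of these matches satisfy its built-in atoms. ∎

**Corollary 1.** *Let $\Gamma$ be admissible. Let $t_1,\dots,t_r$ be the numeric terms of $\mathit{can}(\mathbf U,\mathcal K)$, and put $u_i=(t_1[i],\dots,t_r[i])$. Then $\tau\in\mathit{ess}_\Gamma(\mathbf U,\mathcal K)$ if, and only if, some match $g$ of $\mathit{can}(\mathbf U,\mathcal K)$ at $(\varsigma(\tau),\tau)$ satisfies*
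$$(g(t_1),\dots,g(t_r))\in\mathit{hull}_\Gamma(u).$$

So an admissible arithmetic affects expansions only through its hull. To classify the hulls we must deal with all weight systems, because each of them occurs.

**Proposition 2.** *Every weight system with weights in $\mathbb D$ equals $\Lambda(\Gamma)$ for an admissible arithmetic $\Gamma$. If the weights are nonnegative, $\Gamma$ can be chosen to contain $\le$.*

## 4 The Possible Expansions

### 4.1 The Classification

**Definition 4.** A *type* is a triple $(A,\varepsilon,\mathcal N)$, where $A$ is a subring of $\mathbb Q$, $\varepsilon\in\{\mathsf{aff},\mathsf{conv}\}$, and $\mathcal N$ is a finite nonempty set of positive integers.

Consider rational vectors $u_1,\dots,u_m,b$. If $\varepsilon=\mathsf{aff}$, every index is *active*. If $\varepsilon=\mathsf{conv}$, an index $i$ is *active* when $b$ is a convex combination of $u_1,\dots,u_m$ with a positive $i$-th coefficient. Let $L$ be the set of $A$-linear combinations of the differences $u_i-u_j$, for active $i$ and $j$. The type *accepts* $(u,b)$ if
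$$\text{for every } q\in\mathcal N \text{ there is an active } i \text{ with } b\in u_i+qL .$$

We say that $\Gamma$ *has* this type if, for all rational $u$ and $b$, we have $b\in\mathit{hull}_\Gamma(u)$ exactly when the type accepts $(u,b)$. We say that $\Gamma$ *memorizes* if, for all rational $u$, the only rational members of $\mathit{hull}_\Gamma(u)$ are $u_1,\dots,u_m$.

**Theorem 2.**

1. *Every standard arithmetic memorizes or has a type.*
2. *Every type is the type of some admissible standard arithmetic.*

With Corollary 1, this describes the essential expansions that admissible standard arithmetics produce on rational SKBs.

**Example 2.** The table gives the types of the admissible languages in Example 1, and of one language with a disjunctive predicate.

| $\mathbb D$ | Predicates besides linear equations | Type | Editions added |
|---|---|---|---|
| $\mathbb Q$ | $\le$ | $(\mathbb Q,\mathsf{conv},\{1\})$ | Turin, Beijing |
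| $\mathbb Z$ | none | $(\mathbb Z,\mathsf{aff},\{1\})$ | Beijing, Rio |
| $\mathbb Z$ | $\le$ | memorizes | none |
| $\mathbb R$ | $\le$ and $x\in\mathbb Z[\sqrt2]$ | $(\mathbb Z,\mathsf{conv},\{1\})$ | Beijing |
| $\mathbb Z$ | $x\in3\mathbb Z\,\vee\,y\in3\mathbb Z$ | $(\mathbb Z,\mathsf{aff},\{3\})$ | Rio |

In the fourth row, 2008 arises from the weights $(3-2\sqrt2,\ 3\sqrt2-4,\ 2-\sqrt2)$. No system of rational weights has this type. Indeed, every weight lies in the hull of $(0,1)$, where this type accepts only 0 and 1. ∎

### 4.2 A Local–Global Principle

The type is read off three objects attached to a weight system $\Lambda$:

- the ring $R$ generated by its weights;
- the set $\mathcal S$ of ring homomorphisms $R\to\mathbb R$ that are nonnegative on all weights;
- the set $\mathcal I$ of ideals of $R$, including $R$ itself, modulo which every vector of $\Lambda$ is congruent to a standard basis vector.

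*Proof sketch of Theorem 2.* If some ideal in $\mathcal I$ contains no nonzero integer, then $\Gamma$ memorizes. Otherwise, take $A=R\cap\mathbb Q$, take $\varepsilon=\mathsf{conv}$ exactly when $\mathcal S\neq\emptyset$, and let $\mathcal N$ collect the least positive integers of the ideals in $\mathcal I$.

The difficulty is to produce weights for an accepted point. We do so by distributing the entries of a high tensor power of one vector of $\Lambda$ among the seeds. The congruences give a distribution with integer multiplicities, which may be negative. Pólya's theorem gives one with fractional multiplicities that have a growing positive margin. Hilbert's basis theorem lets us round the second to an exact integer solution with bounded error.

For part 2, we take weights in a number field where the primes dividing the moduli split completely. ∎

For algebraic weights, the same argument determines the weight system itself. It therefore also covers irrational algebraic data.

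**Theorem 3.** *Let $\Lambda$ be a weight system whose weights are algebraic. A vector $\lambda\in R^m$ with sum 1 belongs to $\Lambda_m$ if, and only if, $\sigma(\lambda)\ge0$ for every $\sigma\in\mathcal S$, and $\lambda$ is congruent to a standard basis vector modulo each $I\in\mathcal I$.*

The assumption of standardness in Theorem 2 matters only on the boundary of the convex hull.

**Proposition 3.** *Every arithmetic either memorizes or agrees with some type on all rational pairs $(u,b)$ in which $b$ is not on the relative boundary of the convex hull of $u$. There is an admissible arithmetic over $\mathbb R$, without $\le$, that neither memorizes nor has a type.*

## 5 Key Reasoning Tasks

Fix an admissible standard arithmetic $\Gamma$. The input consists of a rational SKB, a unit, and tuples where needed. Numbers are fractions written in binary. Put $E(\tau)=\mathit{ess}_\Gamma(\mathbf U\cup\{\tau\},\mathcal K)$. We consider the five decision problems of Amendola et al. The last three compare positions in their expansion graph.

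| Problem | Question |
|---|---|
| ESS | Is $\tau\in\mathit{ess}_\Gamma(\mathbf U,\mathcal K)$? |
| DEF | Is $\mathit{ess}_\Gamma(\mathbf U,\mathcal K)=\mathbf U$? |
| SIM | Is $E(\tau)=E(\tau')$? |
| INC | Are $E(\tau)$ and $E(\tau')$ incomparable? |
| PREC | Is $E(\tau)\subsetneq E(\tau')$? |

As in their work, predicates have bounded arity and $\varsigma$ runs in polynomial time. This is the *general* case. The *medial* case also bounds $m$, and the *agile* case further bounds the size of summaries.

We call $\Gamma$ *effective* if it memorizes, or if it has a type whose ring $A$ has a polynomial-time membership test. When $\mathbb D$ is the ring of integers or of finite decimals, this holds whatever the predicates are. In that case $A=R\cap\mathbb Q$ is one of $\mathbb Z$, $\mathbb Z[1/2]$, $\mathbb Z[1/5]$ and $\mathbb Z[1/10]$.

Over $\mathbb Q$ some such assumption is needed. If the only extra predicate is a subring $A$, then the hull of $(0,1)$ is $A$, which may be undecidable.

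## 6 Computational Analysis

Evaluating a formula of $\mathbb{NXL}[\Gamma]$ may involve integer programming or undecidable predicates. The classification lets us compute expansions without evaluating any built-in predicate.

**Proposition 4.** *If $\Gamma$ is effective, then $b\in\mathit{hull}_\Gamma(u)$ can be decided in polynomial time for rational $u$ and $b$.*

**Theorem 4.** *Let $\Gamma$ be admissible, standard and effective. On rational SKBs, the problems belong to the following classes.*

| Problem | General | Medial |
|---|---|---|
| ESS, SIM | NEXP | NP |
| DEF, INC | coNEXP | coNP |
| PREC | DEXP | DP |

Here DP consists of the intersections of an NP language with a coNP language, and DEXP is its analogue for NEXP.

*Proof sketch.* Guess the match of Corollary 1 and apply Proposition 4. ∎

By Corollary 1, arithmetic has no effect on datasets without numbers. So the matching lower bounds of Amendola et al. (2023, Theorems 6–10) carry over.

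For tractability, we can also drop the bound on the number of seeds, although $\mathit{can}(\mathbf U,\mathcal K)$ may then have exponentially many numeric terms.

**Theorem 5.** *Let $\Gamma$ be admissible, standard and effective. On rational SKBs with summaries of bounded size, all five problems are in P for units of bounded arity and arbitrary cardinality.*

*Proof sketch.* Exchanging values among seeds with isomorphic summaries produces many weighted sums. All of them must occur in the short summary of $\tau$. Hence only boundedly many seeds can affect these exchanges. Once they are chosen, a bounded part of the formula and one hull test suffice. ∎

This covers the agile case, where the arity is bounded because the columns of a unit are distinct.

## 7 Related Work

### 7.1 Characterizations and Numerical Constraints

The framework and the formula $\mathit{can}$ are due to Amendola et al. (2023). The hardness of the underlying product problem goes back to Willard (2010) and to ten Cate and Dalmau (2015). Most specific fitting queries without built-in predicates are studied by ten Cate et al. (2023). Benedikt and Mansutti (2026) study the fitting of examples by logically defined hypothesis classes over infinite structures.

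Affine hulls, convex hulls and lattice hulls are classical in program analysis (Karr 1976; Cousot and Halbwachs 1978; Granger 1991). They correspond to three of our types. Bodirsky, Jonsson and von Oertzen (2012) show that convexity properties govern the satisfiability problem for semilinear extensions of linear programming. Proposition 1 adapts the standard correspondence between primitive positive definitions and polymorphisms (Geiger 1968).

### 7.2 Closed Systems of Weights

In algebraic terms, weight systems are clones of idempotent linear operations. The closest earlier results are two classifications. Szendrei (1976) described the systems with integer weights; see Szendrei (1986) for further rings. Kolpakov (2004) described those with nonnegative rational weights, viewed as closed classes of probability distributions. For $\mathbb D=\mathbb Z$, and for $\mathbb D\subseteq\mathbb Q$ with order, the algebraic content of our classification is essentially theirs, including the finitely many moduli. Theorem 3 extends both to all real algebraic weights. Theorem 2 also allows transcendental weights and yields types that rational weights cannot produce.

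Sets generated by one binary weighted sum were studied by Pinch (1985) and by Fenner, Green and Homer (2018). The relevance of algebraic conjugates already appears there. Mossel and Peres (2005) used Pólya's theorem to distribute the outcomes of repeated coin tosses, and we borrow this idea. The use of dense subgroups and Hermite normal forms to avoid integer programming follows Abdi et al. (2023).

## 8 Discussion and Conclusion

Requiring characterizations to exist turns out to be restrictive. Among standard arithmetics, and on rational data, a language that generalizes numbers at all leaves its designer three choices: a ring of denominators, whether to impose convexity, and finitely many moduli. If membership in the ring is easy to test, none of these choices raises the complexity of the five problems.

Our results concern disjunction inside numerical predicates. They do not cover disjunction between ordinary atoms, or languages that lack linear equations. We also leave open the behaviour on the boundary for non-standard arithmetics, and the computation of shortest characterizations.

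## References

- Abdi, A.; Cornuéjols, G.; Guenin, B.; Tunçel, L. 2023. Dyadic linear programming and extensions. arXiv:2309.04601.
- Amendola, G.; Manna, M.; Ricioppo, A. 2023. Characterizing nexus of similarity within knowledge bases: a logic-based framework and its computational complexity aspects. arXiv preprint.
- Benedikt, M.; Mansutti, A. 2026. How (and when) can you fit examples to logic-based hypothesis classes over infinite structures? arXiv:2606.01107.
- Bodirsky, M.; Jonsson, P.; von Oertzen, T. 2012. Essential convexity and complexity of semi-algebraic constraints. *Log. Methods Comput. Sci.* 8(4).
- Cousot, P.; Halbwachs, N. 1978. Automatic discovery of linear restraints among variables of a program. *POPL*.
- Fenner, S.; Green, F.; Homer, S. 2018. Fixed-parameter extrapolation and aperiodic order. arXiv:1212.2889.
- Geiger, D. 1968. Closed systems of functions and predicates. *Pacific J. Math.* 27.
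- Granger, P. 1991. Static analysis of linear congruence equalities among variables of a program. *TAPSOFT*.
- Kannan, R.; Bachem, A. 1979. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.* 8.
- Karr, M. 1976. Affine relationships among variables of a program. *Acta Informatica* 6.
- Kolpakov, R. M. 2004. Closed classes of finite distributions of rational probabilities (in Russian). *Diskretn. Anal. Issled. Oper., Ser. 1*, 11(3).
- Mossel, E.; Peres, Y. 2005. New coins from old: computing with unknown bias. *Combinatorica* 25.
- Pinch, R. G. E. 1985. $a$-convexity. *Math. Proc. Cambridge Philos. Soc.* 97.
- Pólya, G. 1928. Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich* 73.
- Szendrei, Á. 1976. Idempotent reducts of abelian groups. *Acta Sci. Math. (Szeged)* 38.
- Szendrei, Á. 1986. *Clones in Universal Algebra*. Presses de l'Université de Montréal.
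- ten Cate, B.; Dalmau, V. 2015. The product homomorphism problem and applications. *ICDT*.
- ten Cate, B.; Dalmau, V.; Funk, M.; Lutz, C. 2023. Extremal fitting problems for conjunctive queries. *PODS*.
- Willard, R. 2010. Testing expressibility is hard. *CP*.

## Appendix A. Proofs of Propositions

**Proof of Proposition 1.** Projections preserve every relation, and a composition of operations that preserve a relation also preserves it. So $\Lambda(\Gamma)$ is a weight system.

Each $\lambda\in\Lambda_m(\Gamma)$ preserves every expressible relation $X$. To see this, take the same weighted sum of the witnesses for the quantified variables; constants are fixed because $\lambda$ has sum 1. If $X$ contains all $e_i$, it therefore contains $\sum_i\lambda_ie_i=\lambda$.

Conversely, let $Y\in\Gamma$ and $u_1,\dots,u_m\in Y$. The relation $\{w:\sum_iw_i=1,\ w\cdot u\in Y\}$ is expressible and contains all $e_i$. A vector lying in all these relations belongs to $\Lambda_m(\Gamma)$. ∎

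**Proof of Proposition 2.** Let $\Gamma$ consist of the linear equations and all relations $\Lambda_m$. Add $\le$ if the weights are nonnegative. Every vector of $\Lambda$ preserves these relations, so $\Lambda_m\subseteq\Lambda_m(\Gamma)$. Proposition 1 gives the reverse inclusion, and Theorem 1 gives admissibility. ∎

**Proof of Proposition 3.** The proof of Theorem 2(1) in Appendix C uses standardness only when $\mathcal S\ne\emptyset$, to show that inactive indices have weight zero. If $b$ is in the relative interior of the convex hull, there are no inactive indices. If $b$ is outside the convex hull, the type rejects it. In that case $b=\lambda\cdot u$ is also impossible, since any $\sigma\in\mathcal S$ would give the convex combination $b=\sigma(\lambda)\cdot u$.

For the second claim, let $t$ be transcendental. Let $\Lambda_m$ contain the vectors $(p_1(t),\dots,p_m(t))$ with sum 1, where each $p_i$ is an integer polynomial with $p_i(1/2)\ge0$. This is a weight system, and Proposition 2 realizes it over $\mathbb R$.

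Substituting $1/2$ for $t$ shows that rational points of the hull of rational vectors lie in their convex hull. This excludes every $\mathsf{aff}$ type, because such a type accepts $-\prod_{q\in\mathcal N}q$ from the seeds 0 and 1.

The weights $(1-t,\ t,\ 2t-1,\ 1-2t)$ produce $(1,0)$ from $(0,0),(2,0),(0,1),(1,1)$. So the arithmetic does not memorize. Under a $\mathsf{conv}$ type, only the first two points are active, so $(1,0)$ would also lie in their hull. That would require the weight $1/2\notin\mathbb Z[t]$. ∎

**Proof of Proposition 4.** The memorizing case is trivial. Otherwise, find the active indices by at most $m$ linear programs, and reject if there are none. Compute a basis of the additive group generated by the active differences, using the Hermite normal form (Kannan and Bachem 1979). Then $b\in u_i+qL$ holds exactly when $(b-u_i)/q$ lies in the rational span of this basis and has all its coordinates in $A$. Test this for each active $i$ and each $q\in\mathcal N$. ∎

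## Appendix B. Gadgets and Lemmas

Fix a weight system $\Lambda$, with $R$, $\mathcal S$ and $\mathcal I$ as in Section 4.2. Inequalities and congruences between vectors are read entrywise. A ring homomorphism from a subring of $\mathbb R$ to $\mathbb R$ extends uniquely to the rational span of that subring, and we use this extension without comment.

A *minor* of $\rho\in\Lambda_k$ is a vector $\sum_j\rho_je_{\pi(j)}$, where $\pi:[k]\to[m]$. Minors belong to $\Lambda$. For $\rho,\lambda$ in $\Lambda$, the tensor product $(\rho_j\lambda_i)_{j,i}$ also belongs to $\Lambda$, and it has both factors as minors.

Call $u_1,\dots,u_m\in\mathbb Z^r$ *normalized* if their differences generate $\mathbb Z^r$. Each standard basis vector of $\mathbb Z^r$ is then an integer combination of the $u_i$ with coefficient sum 0. Consequently:

> (N) For any additive subgroup $J$ of $\mathbb R$, every vector of $J^r$ equals $\nu\cdot u$ for some $\nu\in J^m$ with sum 0.

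We use variables $z_1,\dots,z_k$, their sum $s$, and the simplex $\Delta=\{z\ge0:s=1\}$. A *form* is a homogeneous polynomial. A monomial is *mixed* if it involves at least two variables. To *homogenize* a polynomial to a given degree, multiply each monomial by the appropriate power of $s$. This operation is linear and does not change values at points with $s=1$.

We need the theorem of Pólya (1928): *if a real form $T$ is strictly positive on $\Delta$, then $s^\ell T$ has nonnegative coefficients for all large $\ell$.*

**Lemma 1 (Rounding).** *Let $\rho\in\Lambda_k$. For $j\in[k]$, let $I_j$ be the ideal of $\mathbb Z[\rho]$ generated by the entries $\rho_l$ with $l\ne j$. Let $u$ be normalized, let $\theta\in\mathbb Q[\rho]^m$ have sum 1, and put $b=\theta\cdot u$. Suppose that:*

- *(a) each $I_j$ contains a nonzero integer;*
- *(b) for each $j$ there is $\pi(j)\in[m]$ such that all entries of $b-u_{\pi(j)}$ lie in $I_j$;*
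- *(c) $\sigma(\theta)>0$ for every ring homomorphism $\sigma:\mathbb Q[\rho]\to\mathbb R$ with $\sigma(\rho)\ge0$.*

*Then $b\in\mathit{hull}_\Lambda(u)$.*

*Proof.* A *splitting* of degree $\ell$ is a tuple $V=(V_1,\dots,V_m)$ of rational forms of degree $\ell$ such that
$$\sum_iV_i=s^\ell,\qquad V(\rho)\cdot u=b,\qquad V(e_j)=e_{\pi(j)}\quad(j\in[k]).$$
The last condition prescribes the coefficients of the pure powers $z_j^\ell$, and makes each of them 0 or 1.

A splitting with nonnegative integer coefficients distributes the $k^\ell$ products in the expansion of $s^\ell$ among $m$ positions. Then $V(\rho)$ is a minor of the $\ell$-th tensor power of $\rho$, so it belongs to $\Lambda_m$. It thus suffices to find such a splitting.

*Step 1: an integer splitting.* Put $\mu=\sum_j\rho_je_{\pi(j)}$. Let $J$ be the ideal of $\mathbb Z[\rho]$ generated by the products $\rho_j\rho_l$ with $j\ne l$. By (b), the entries of
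$$b-\mu\cdot u=\sum_j\rho_j\,(b-u_{\pi(j)})$$
lie in $J$. By (N), this vector equals $\nu\cdot u$ for some $\nu$ with entries in $J$ and sum 0.

Write $\nu_i=N_i(\rho)$, where $N_i$ is an integer polynomial with only mixed monomials. Choosing $N_m=-\sum_{i<m}N_i$, we ensure $\sum_iN_i=0$. For large $\ell$, homogenize the $N_i$ to degree $\ell$ and put
$$V_i=s^{\ell-1}\sum_{j:\,\pi(j)=i}z_j+N_i .$$
Then $V(\rho)=\mu+\nu$, and $V$ is a splitting with integer coefficients.

*Step 2: a rational splitting with large mixed coefficients.* Choose rational polynomials $T_i$ with $T_i(\rho)=\theta_i$ and $\sum_iT_i=1$. The ideal of rational polynomials vanishing at $\rho$ has finitely many generators. Let $H$ be the sum of their squares, scaled by a positive rational so that $H\le1$ on $\Delta$.

Suppose $a\in\Delta$ and $H(a)=0$. Then $p(\rho)\mapsto p(a)$ is a well-defined ring homomorphism on $\mathbb Q[\rho]$ that sends $\rho$ to $a\ge0$. By (c), all $T_i(a)$ are positive. Hence $H$ is bounded away from zero on the compact set $C=\{a\in\Delta:\min_iT_i(a)\le0\}$. Put
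$$T_i'=(1-H)^hT_i+\frac{1-(1-H)^h}{m}.$$
On $\Delta\setminus C$ this is a convex combination of positive numbers. On $C$ it tends uniformly to $1/m$ as $h$ grows. Fix $h$ so that every $T_i'$ is positive on $\Delta$, and homogenize the $T_i'$ to a common degree $d$. Now $T'(\rho)=\theta$ and $\sum_iT_i'=s^d$.

Choose $\eta>0$ such that every $T_i'-\eta s^d$ is positive on $\Delta$. By Pólya's theorem, for large $\ell$, each coefficient of $s^{\ell-d}T_i'$ is at least $\eta$ times the corresponding coefficient of $s^\ell$. The mixed coefficients of $s^\ell$ are at least $\ell$. So those of $s^{\ell-d}T_i'$ are at least $\eta\ell$.

It remains to correct the pure powers. By (a), for each $j$ some rational polynomial of the form $1-\sum_{l\ne j}z_lB_l$ vanishes at $\rho$. Homogenize it to a form $W_j$ of degree $d_j$. Then $W_j(\rho)=0$ and $W_j(e_j)=1$. For $\ell$ larger than $d$ and all $d_j$, put
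$$G=s^{\ell-d}\,T'+\sum_j\bigl(e_{\pi(j)}-T'(e_j)\bigr)\,z_j^{\ell-d_j}W_j .$$
Each vector $e_{\pi(j)}-T'(e_j)$ has sum 0. The form $z_j^{\ell-d_j}W_j$ equals 1 at $e_j$, and it vanishes at $\rho$ and at every other $e_l$. So $G$ is a splitting. The coefficients of the correction are bounded independently of $\ell$. Hence, for large $\ell$, all mixed coefficients of $G$ are at least $\eta\ell-c_1$, where $c_1$ does not depend on $\ell$.

*Step 3: rounding.* Consider the $m$-tuples of integer polynomials each of whose homogeneous components $E$ satisfies
$$\sum_iE_i=0,\qquad E(\rho)\cdot u=0,\qquad E(e_j)=0\quad(j\in[k]).$$
They form a graded submodule of $\mathbb Z[z]^m$. By Hilbert's basis theorem, it has finitely many homogeneous generators $E^1,\dots,E^p$. Let $c_2$ be the sum of the absolute values of all their coefficients. This number does not depend on $\ell$.

A positive integer multiple of $G-V$ lies in this module. Therefore
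$$G-V=\sum_{a,\beta}\gamma_{a,\beta}\,z^\beta E^a,$$
where the $\gamma_{a,\beta}$ are rational and each $z^\beta E^a$ has degree $\ell$. Put
$$V'=V+\sum_{a,\beta}\lfloor\gamma_{a,\beta}\rfloor\,z^\beta E^a .$$
This is a splitting with integer coefficients.

Fix one coefficient of $G-V'$. Each coefficient of each $E^a$ contributes to it for at most one $\beta$, with a factor in $[0,1)$. So its absolute value is at most $c_2$. The mixed coefficients of $V'$ are thus at least $\eta\ell-c_1-c_2$, which is positive for large $\ell$. Its other coefficients are 0 or 1. ∎

**Lemma 2 (Lifting).** *Suppose that every ideal in $\mathcal I$ contains a nonzero integer.*

1. *Let $u$ be normalized. Let $\theta$ have sum 1 and entries in the rational span of $R$, and put $b=\theta\cdot u$. Assume that $\sigma(\theta)>0$ for all $\sigma\in\mathcal S$. Assume also that, for each $I\in\mathcal I$, some $b-u_i$ has all its entries in $I$. Then $b\in\mathit{hull}_\Lambda(u)$.*
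2. *Some nonzero integer belongs to all ideals in $\mathcal I$.*

*Proof.* (1) We find a vector $\rho$ to which Lemma 1 applies. For $\lambda$ in $\Lambda$, consider the set of all $\rho$ in $\Lambda$ that have $\lambda$ as a minor. By taking tensor products, any finitely many of these sets intersect. Fix an ultrafilter containing all of them, and read "almost all $\rho$" with respect to it.

Each weight is a sum of entries of $\rho$ for almost all $\rho$. Hence each element of $R$ lies in $\mathbb Z[\rho]$ for almost all $\rho$. In particular, $\theta\in\mathbb Q[\rho]^m$ for almost all $\rho$.

Suppose that (a) or (b) fails for almost all $\rho$. For each such $\rho$, let $I_\rho$ be an ideal $I_j$ witnessing the failure. Then
$$I=\{a\in R: a\in I_\rho\text{ for almost all }\rho\}$$
is an ideal of $R$. Modulo $I_\rho$, the vector $\rho$ is congruent to a standard basis vector, and so is each of its minors. A fixed $\lambda$ in $\Lambda$ has finitely many positions, so it is congruent to the same basis vector for almost all $\rho$. Thus $I\in\mathcal I$.

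By assumption, $I$ contains a nonzero integer and the entries of some $b-u_i$. These finitely many elements lie in almost all $I_\rho$, a contradiction.

Suppose next that (c) fails for almost all $\rho$, with witnesses $\sigma_\rho$. Each weight is sent into $[0,1]$ by almost all $\sigma_\rho$. So, for every $a\in R$, the values $\sigma_\rho(a)$ have a finite limit $\sigma(a)$ along the ultrafilter. The map $\sigma$ belongs to $\mathcal S$. There is one index $i$ with $\sigma_\rho(\theta_i)\le0$ for almost all $\rho$. Then $\sigma(\theta_i)\le0$, again a contradiction.

Hence (a), (b) and (c) hold together for almost all $\rho$, and Lemma 1 applies.

(2) The argument for (a) alone gives a vector $\rho$ and nonzero integers $c_j\in I_j$. Modulo any $I\in\mathcal I$, we have $\rho\equiv e_j$ for some $j$, so $I_j\subseteq I$. Therefore $\prod_jc_j\in I$. ∎

**Lemma 3.** *If all weights are algebraic, then every nonzero ideal of $R$ contains a nonzero integer, and every $\sigma\in\mathcal S$ is injective.*

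*Proof.* Let $a\ne0$ lie in the ideal. A nonzero integer polynomial of least degree vanishing at $a$ has a nonzero constant term, and this term lies in $aR$. The kernel of $\sigma$ contains no nonzero integer, so it is zero. ∎

## Appendix C. Proofs of Theorems

### Proof of Theorem 1

Assume that $\Gamma$ is admissible. The relation $\Lambda_1(\Gamma)=\{1\}$ is expressible, so let $m\ge2$. Take $D=\{\top(0),\top(1)\}$, let every summary be $D$, and let $\varphi$ characterize the unit $\{e_1,\dots,e_m\}$.

The ordinary part of $\varphi$ uses only $\top$ and is nearly connected. So it consists of $\top(x_1),\dots,\top(x_m)$. The built-in atoms express a relation $X\subseteq\mathbb D^m$ containing all $e_i$.

Let $Y$ be any expressible relation containing all $e_i$. Adding a definition of $Y$ to the same ordinary part gives a formula that interprets the unit, and $\varphi$ entails this formula. For $a\in X$, apply the entailment at $(\{\top(a_1),\dots,\top(a_m)\},a)$ to obtain $a\in Y$. So $X$ is the least such relation. By Proposition 1, $X=\Lambda_m(\Gamma)$.

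Conversely, assume that every $\Lambda_m(\Gamma)$ is expressible. Then $\mathit{can}_\Gamma$ is a formula of $\mathbb{NXL}[\Gamma]$. The assignment $t\mapsto t[i]$, $w\mapsto e_i$ extends to a match at $(\varsigma(\tau_i),\tau_i)$. So $\mathit{can}_\Gamma$ interprets $\mathbf U$.

Let $\psi$ interpret $\mathbf U$ through matches $h_1,\dots,h_m$. For a term $t$ of $\psi$, put $h(t)=(h_1(t),\dots,h_m(t))$. If $t$ occurs in the ordinary part, then $h(t)$ is a profile, and we choose a term $\hat t$ of $\Phi$ standing for it. We take $\hat t=t$ if $t$ is a constant, and otherwise take the variable $y_{h(t)}$ whenever it exists.

The map $t\mapsto\hat t$ sends free variables to the corresponding free variables, and ordinary atoms to atoms of $\Phi$. It preserves chains of atoms, so its image lies in $\mathit{can}$.

Now let $g$ be a match of $\mathit{can}_\Gamma$ at $(S,\tau)$, and put $\lambda=g(w)\in\Lambda_m(\Gamma)$. Define
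$$g'(t)=\begin{cases}g(\hat t)&\text{if $t$ occurs in an ordinary atom of }\psi,\\ \lambda\cdot h(t)&\text{if $t$ occurs in a built-in atom of }\psi.\end{cases}$$
If both cases apply, then $\hat t$ is numeric, and its equation in $\mathit{can}_\Gamma$ makes the two values equal. The map $g'$ fixes constants, sends the free variables to $\tau$, and sends ordinary atoms into $S$. Each built-in atom holds under every $h_i$ and is preserved by $\lambda$, so it holds under $g'$. Thus $\mathit{can}_\Gamma$ entails $\psi$. ∎

Corollary 1 follows, because the essential expansion is the set of instances of $\mathit{can}_\Gamma$.

### Proof of Theorem 2

We use the following change of coordinates. Given a nonempty set $F$ of indices, choose one $u_i$ with $i\in F$ as origin, and choose a basis of the additive group generated by the differences within $F$. This gives coordinates on the affine span of $(u_i)_{i\in F}$ in which these points are normalized. Rational points get rational coordinates, and combinations with sum 1 are respected. If $F$ is the set of active indices, then $b\in u_i+qL$ means that $b$ is in this span and all coordinates of $b-u_i$ lie in $qA$.

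**Part 1.** Let $\Lambda=\Lambda(\Gamma)$.

Suppose first that some $I\in\mathcal I$ contains no nonzero integer. Let $b=\lambda\cdot u$ with $u$ and $b$ rational and $\lambda\in\Lambda_m$. By scaling, we may assume that $u$ and $b$ are integral. For some $i$ we have $\lambda\equiv e_i$ modulo $I$. The entries of $b-u_i$ are then integers in $I$, so $b=u_i$. Hence $\Gamma$ memorizes.

Otherwise, let $q_I$ be the least positive integer in $I$, for each $I\in\mathcal I$. Put
$$A=R\cap\mathbb Q,\qquad \mathcal N=\{q_I:I\in\mathcal I\},$$
and let $\varepsilon=\mathsf{conv}$ exactly when $\mathcal S\ne\emptyset$. The set $\mathcal N$ contains 1, and it is finite by Lemma 2(2).

A subring of $\mathbb Q$ that contains a reduced fraction also contains the inverse of its denominator. So every ideal of $A$ is generated by the integers it contains. In particular,
$$I\cap\mathbb Q=q_IA\qquad\text{for all }I\in\mathcal I.\tag{1}$$

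If $\mathcal S\ne\emptyset$, then some $\sigma\in\mathcal S$ is injective. Indeed, if $\Gamma$ contains $\le$, then all weights are nonnegative by Proposition 1, and the inclusion map will do. If $\mathbb D$ is algebraic, Lemma 3 applies. This is our only use of standardness.

Fix rational $u$ and $b$, and let $F$ be the set of active indices.

*Hull points are accepted.* Let $b=\lambda\cdot u$ with $\lambda\in\Lambda_m$. If $\varepsilon=\mathsf{conv}$, apply an injective $\sigma\in\mathcal S$. It fixes the rationals, so $b=\sigma(\lambda)\cdot u$, which is a convex combination. For $i\notin F$ this gives $\sigma(\lambda_i)=0$, and hence $\lambda_i=0$. So, for either value of $\varepsilon$, the vector $\lambda$ is supported on $F$.

Pass to normalized coordinates for $F$. For each $I\in\mathcal I$ there is $i\in F$ with $\lambda\equiv e_i$ modulo $I$. (If $I$ is proper, the entry congruent to 1 is nonzero; if $I=R$, any $i\in F$ works.) The coordinates of $b-u_i$ are rational and lie in $I$. By (1), $b\in u_i+q_IL$.

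*Accepted points are in the hull.* Pass to normalized coordinates for $F$, and discard the other indices. There is a rational vector $\theta$ with sum 1 and $\theta\cdot u=b$.

If $\varepsilon=\mathsf{conv}$, we can take $\theta>0$. For each $i\in F$, the rational linear system that defines activity has a rational solution, and we average these solutions. So $\sigma(\theta)=\theta>0$ for all $\sigma\in\mathcal S$. If $\varepsilon=\mathsf{aff}$, this condition is vacuous.

By acceptance and (1), each $I\in\mathcal I$ contains the coordinates of some $b-u_i$. Lemma 2(1) now gives weights for $b$ indexed by $F$. Padding them with zeros gives a vector of $\Lambda_m$.

**Part 2.** Let $\mathcal N=\{q_1,\dots,q_t\}$ and $N=q_1\cdots q_t$. By Dirichlet's theorem, choose distinct primes $p_1,\dots,p_t\equiv1\pmod{8N}$. Let $O$ be the ring of integers of the real field $\mathbb Q(\sqrt{p_1},\dots,\sqrt{p_t})$, which has degree $2^t$.

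Each prime $p$ dividing $N$ splits in every $\mathbb Q(\sqrt{p_j})$, and hence splits completely in $O$. Choose distinct prime ideals $\mathfrak p_{p,1},\dots,\mathfrak p_{p,t}$ above $p$. Put
$$\mathfrak a_j=\prod_{p}\mathfrak p_{p,j}^{\,v_p(q_j)},$$
where $v_p(q_j)$ is the exponent of $p$ in $q_j$. These ideals are pairwise comaximal, and $\mathfrak a_j\cap\mathbb Q=q_j\mathbb Z$.

The ring $A$ is obtained from $\mathbb Z$ by inverting a set of primes. Invert the same primes in $O$ to obtain a ring $O'$, and put $J_j=\mathfrak a_jO'$. The ideals $J_j$ are pairwise comaximal, and $J_j\cap\mathbb Q=q_jA$.

Let $\Lambda_m$ contain the vectors over $O'$ with sum 1 that are congruent to a standard basis vector modulo each $J_j$. If $\varepsilon=\mathsf{conv}$, require also that they be nonnegative. These conditions are preserved under composition, so $\Lambda$ is a weight system. Its rational hull points are accepted, by the argument of Part 1 with the inclusion map as $\sigma$ and the ideals $J_j$ in place of $\mathcal I$.

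Conversely, let $(u,b)$ be accepted. Pass to normalized coordinates for the active indices, and discard the others. For each $j$, choose $i(j)$ such that the coordinates of $b-u_{i(j)}$ lie in $q_jA$.

By the Chinese remainder theorem, there are $c_1,\dots,c_t\in O'$ such that $c_j$ is congruent to 1 modulo $J_j$ and to 0 modulo the other ideals. Replacing $c_t$ by $1-\sum_{j<t}c_j$, we may assume that they have sum 1. Put $\mu=\sum_jc_je_{i(j)}$ and $J=\bigcap_jJ_j$.

The entries of $b-\mu\cdot u$ lie in $J$. By (N), there is $\nu$ with entries in $J$ and sum 0 such that $\lambda=\mu+\nu$ satisfies $\lambda\cdot u=b$. If $\varepsilon=\mathsf{aff}$, then $\lambda$ belongs to $\Lambda$.

If $\varepsilon=\mathsf{conv}$, take a positive $\theta$ as in Part 1. The vector $\theta-\lambda$ lies in the real space $\{w:\sum_iw_i=0,\ w\cdot u=0\}$, which has a basis of integer vectors. The group $J$ contains $N$ and $N\sqrt{p_1}$, so it is dense in $\mathbb R$. Adding to $\lambda$ a suitable combination of these basis vectors, with coefficients in $J$, brings it close enough to $\theta$ to be positive. The equations and congruences are unaffected. So $b\in\mathit{hull}_\Lambda(u)$.

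Finally, apply Proposition 2 with $\mathbb D$ the real algebraic numbers. For $\varepsilon=\mathsf{conv}$, one may also take $\mathbb D=\mathbb R$ with $\le$. ∎

### Proof of Theorem 3

The conditions are necessary by the definitions of $\mathcal S$ and $\mathcal I$. Let $\lambda$ satisfy them. If the zero ideal belongs to $\mathcal I$, then $\lambda$ is a standard basis vector, and we are done. Otherwise, by Lemma 3, every ideal in $\mathcal I$ contains a nonzero integer.

Deleting the zero entries of $\lambda$ preserves the conditions, and these entries can be restored by taking a minor. So assume that there are none. Every $\sigma\in\mathcal S$ is injective by Lemma 3, so $\sigma(\lambda)>0$.

Apply Lemma 2(1) with $\theta=\lambda$, taking for $u$ the origin and the standard basis of $\mathbb Z^{m-1}$. We obtain $\lambda'\in\Lambda_m$ with $\lambda'\cdot u=\lambda\cdot u$. These points are affinely independent, so $\lambda'=\lambda$. ∎

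### Proof of Theorem 4

The formula $\mathit{can}(\mathbf U,\mathcal K)$ can be built in exponential time, and in polynomial time if $m$ is bounded. Guess a match $g$ at $(\varsigma(\tau),\tau)$ and verify it. Check that it sends numeric terms to numbers, and perform the hull test of Corollary 1. By Proposition 4, this takes time polynomial in the size of the formula and the input. This gives the bounds for ESS.

For the complement of DEF, guess also a tuple $\tau\notin\mathbf U$.

Finally, $E(\tau)\subseteq E(\tau')$ holds exactly when $\tau\in E(\tau')$, because $\mathit{ess}_\Gamma$ is a closure operator. So SIM is a conjunction of two ESS questions, INC is a conjunction of two negated ones, and PREC is a conjunction of one of each. ∎

### Proof of Theorem 5

It suffices to treat ESS. The problems SIM, INC and PREC reduce to it as above, and DEF needs only polynomially many tuples to be tested. Let $\beta$ bound the size of summaries and the arity. "Bounded" will mean bounded independently of the input.

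*Classes of seeds.* Call a predicate or constant *common* if it occurs in the summaries of all seeds. There are boundedly many of these. Atoms with other predicates do not affect $\mathit{can}$, so delete them from the summaries of the seeds.

Put $i$ and $j$ in the same *class* if some isomorphism between their summaries sends $\tau_i$ to $\tau_j$, fixes the common constants, and sends numbers to numbers and names to names. There are boundedly many classes. For each class $\kappa$, choose one of its summaries $B_\kappa$. For $i\in\kappa$, choose such an isomorphism $v_i$ from $B_\kappa$ to the summary of $\tau_i$.

Encode the profile of a term $t$ by the function $d_t$ with $t[i]=v_i(d_t(i))$. For constants and free variables, $d_t$ is constant on each class.

Let $f:[m]\to[m]$ map each class into itself. Define $f^*$ to fix constants and free variables, and to send any other term $t$ to a term encoded by $d_t\circ f$. An atom belongs to $\Phi$ exactly when, at each index, its encoded values form an atom of the corresponding $B_\kappa$. So $f^*$ preserves atoms of $\Phi$. It also preserves chains and numeric terms. In particular, it maps $\mathit{can}$ into itself.

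Suppose in addition that $f\circ f=f$. Let $\mathit{can}_f$ be the part of $\mathit{can}$ on the terms with $d_t\circ f=d_t$. Then $f^*$ maps $\mathit{can}$ onto $\mathit{can}_f$ and fixes the latter. So $\mathit{can}_f$ is the nearly connected part of the restriction of $\Phi$ to such terms. If $f$ has a bounded image, then $\mathit{can}_f$ has boundedly many atoms and can be computed in polynomial time.

*Links.* A *link* is a triple $(\kappa,a,b)$ with $a\ne b$ such that, for some numeric term $t$ of $\mathit{can}$, the function $d_t$ takes both values $a$ and $b$ on $\kappa$. There are boundedly many links.

To compute them, fix an idempotent class-preserving map $f_0$ whose image has $\min(2,|\kappa|)$ indices in each class $\kappa$. Let $t$ witness a link, with $d_t(i_a)=a$ and $d_t(i_b)=b$. Let $f_1$ send the two chosen indices of $\kappa$ to $i_a$ and $i_b$, and fix all others. Then $(f_1\circ f_0)^*(t)$ is a witness lying in $\mathit{can}_{f_0}$. So all links can be read off $\mathit{can}_{f_0}$.

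*Few seeds affect a link.* Suppose that $g$ and $\lambda\in\Lambda_m(\Gamma)$ witness Corollary 1. Thus
$$g(t)=\sum_i\lambda_i\,t[i]\tag{2}$$
for every numeric term $t$ of $\mathit{can}$. Take a link $(\kappa,a,b)$, with $t$, $i_a$ and $i_b$ as above.

For $T\subseteq\kappa$, consider the map that sends $T$ to $i_a$, sends $\kappa\setminus T$ to $i_b$, and fixes the other indices. It turns $t$ into a numeric term $t_T$ of $\mathit{can}$. By (2),
$$g(t_T)=g(t_\emptyset)+\sum_{i\in T}\delta_i,\qquad\text{where }\delta_i=\lambda_i\bigl(v_i(a)-v_i(b)\bigr).$$
A list of $p$ nonzero reals has at least $p+1$ distinct subset sums, since each new entry creates a new maximum or minimum. All values $g(t_T)$ occur in $\varsigma(\tau)$, which has at most $\beta$ constants. So fewer than $\beta$ of the $\delta_i$ are nonzero.

Collecting these indices over all links gives a set $X$ of bounded size such that
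$$\lambda_i\bigl(v_i(a)-v_i(b)\bigr)=0\quad\text{for every link }(\kappa,a,b)\text{ and every }i\in\kappa\setminus X.\tag{3}$$

*The algorithm.* Try every set $X\subseteq[m]$ within this size bound. Let $f$ fix $X$ and send each other index to the least index of its class outside $X$. This map is idempotent and has a bounded image.

Try every match $g$ of $\mathit{can}_f$ at $(\varsigma(\tau),\tau)$ that sends numeric terms to numbers. Accept if some $\lambda\in\Lambda_m(\Gamma)$ satisfies (3), and satisfies (2) for the numeric terms of $\mathit{can}_f$. These conditions form a rational linear system $M\lambda=c$. Its solvability in $\Lambda_m(\Gamma)$ means that $c$ lies in the hull of the columns of $M$. By Proposition 4, the whole procedure runs in polynomial time.

If $\tau\in\mathit{ess}_\Gamma(\mathbf U,\mathcal K)$, the procedure accepts, using the set $X$ found above and the restriction of the witnessing match.

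Conversely, suppose that it accepts. Then $g\circ f^*$ is a match of $\mathit{can}$. Let $t$ be any numeric term of $\mathit{can}$. For $i\in X$, we have $t[i]=f^*(t)[i]$. For $i\notin X$, the values $d_t(i)$ and $d_t(f(i))$ are equal or form a link, so (3) gives $\lambda_i\,t[i]=\lambda_i\,f^*(t)[i]$. Therefore
$$g(f^*(t))=\sum_i\lambda_i\,f^*(t)[i]=\sum_i\lambda_i\,t[i].$$
By Corollary 1, $\tau\in\mathit{ess}_\Gamma(\mathbf U,\mathcal K)$. ∎
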